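\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\allowdisplaybreaks

\begin{document}

\title{\bf Optimal inference on common regressors in panel data models with a generalized factor structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the slope of a regressor that varies only over time, possibly scaled by known unit exposures, when unobserved heterogeneity is an unknown function of individual effects and $d$ latent factors. No control variable or instrument is used. We assume that this function is $s$-smooth in the factors with $s>1$, that the factors are strong, that some factor value can be recognized from cross-sectional contrasts, and that the regressor varies near every factor value. Errors are independent across units and mixing over time. For $T=N^{\tau+o(1)}$ we show that the minimax rate is $N^{-\kappa+o(1)}$, where $\kappa=\min\{(1+\tau)/2,\ s\tau/d,\ s/2\}$. Thus, although the regressor takes only $T$ values, its slope can be estimated at rate $\sqrt{NT}$ when $s$ exceeds $s^*=(1+\tau)\max\{1,d/(2\tau)\}$. This is impossible when $s<s^*$, even if the regressor and the factors are i.i.d.\ over time. Above the threshold, if the local mean of the regressor is continuous in the factors and the limiting variance is nondegenerate, our estimator is asymptotically normal with no bias. It then yields Student intervals that are robust to heteroskedasticity and serial correlation, and it is efficient under i.i.d.\ Gaussian errors.
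\end{abstract}

\section{Introduction}

Many policy variables take the same value for all units at a given date. A panel model for the effect of such a variable is
\begin{equation}\label{model}
y_{it}=\beta\,\omega_i z_t+m_0(\lambda_i,f_t)+u_{it},\qquad 1\le i\le N,\quad 1\le t\le T,
\end{equation}
where $z_t$ is the observed common regressor and $\omega_i$ is a known exposure. The individual effects $\lambda_i$, the factors $f_t\in\R^d$ and the function $m_0$ are unknown, and $z_t$ may be correlated with $f_t$. With $\omega_i=1$, $z_t$ could be a carbon price or an interest rate. With general $\omega_i$ we obtain an exposure design, and with binary $\omega_i$ and $z_t$ a difference-in-differences design with a common adoption date.

Rodriguez-Poo, Soberon and Sperlich (2025) count the treatment of such regressors among the main advantages of their approach to models with unknown $m_0$. Their application concerns one of them, the price of European emission allowances. They obtain identification by assuming that, given observed controls, $m_0(\lambda_i,f_t)$ is mean independent of the regressors. Two questions remain. The first is whether this assumption can be avoided. As they point out, their test of it draws its power from confounding that is nonlinear in the regressor or interacts with the controls, so linear confounding goes unnoticed. The second is how precisely $\beta$ can be estimated. Their $\sqrt{NT}$ theory samples the regressors and the residual heterogeneity independently across units, which a random common regressor violates. The control assumption alone cannot give that rate: it holds when $m_0(\lambda_i,f_t)=f_t$ is Gaussian white noise independent of everything else, and then $\sqrt T$ is the best possible rate.

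For $m_0(\lambda_i,f_t)=\lambda_i'f_t$, Bai (2009) and Moon and Weidner (2017) estimate the slopes of common and other low-rank regressors at rate $\sqrt{NT}$. For unknown $m_0$, work has concentrated on regressors with variation specific to the pair $(i,t)$; see Freeman and Weidner (2023) and, building on Bonhomme, Lamadon and Manresa (2022), Beyhum and Mugnier (2025). Freeman and Kristensen (2026) and Chen and Freeman (2026) also retain latent variation that enters only the regressor. However, the two-way smoothers with which they reach $\sqrt{NT}$ for nonparametric $m_0$ annihilate any regressor that is constant across units. Zeleneev (2020) allows dyadic regressors with an exact two-way structure and obtains slower rates. Closest to our method is Feng (2026), who recovers latent confounders from many proxies by local principal components. His rate is the square root of the number of observations across which the treatment varies, which here is $\sqrt T$.

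The reason to hope for more is simple. If two periods $t$ and $r$ have the same factor, their cross-sections differ by $\beta(z_t-z_r)\omega$ plus idiosyncratic noise. A single such pair measures $\beta$ with error $N^{-1/2}$. There are two obstacles. Factors can be matched only up to their spacing $T^{-1/d}$, and they can be located only up to the noise level $N^{-1/2}$. We prove that these are the only obstacles, and that each costs its $s$-th power, where $s$ is the smoothness of $m_0$ in the factors. Under the assumptions of Section 2, and with $T$ polynomial in $N$, the minimax error is
\begin{equation}\label{rate}
(NT)^{-1/2}+T^{-s/d}+N^{-s/2}
\end{equation}
up to a factor $N^{o(1)}$. No restriction is placed on the dimension or distribution of $\lambda_i$.

More precisely: i) we construct an estimator, computable in polynomial time, that attains (\ref{rate}) up to an arbitrarily small power of $N$; ii) when the first term dominates by a power of $N$, and under one further regularity assumption, it is asymptotically normal at rate $\sqrt{NT}$ and gives feasible confidence intervals; iii) no estimator improves the exponent in (\ref{rate}), and the boundary of the $\sqrt{NT}$ region is unchanged if regressor and factors are i.i.d.; iv) in the setting of ii), the variance is the efficiency bound under i.i.d.\ Gaussian errors.

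The estimator is a version of the partialling-out estimator of Robinson (1988). It borrows cross-sectional projections from Fan and Liao (2022), local principal components and the splitting of proxies from Feng (2026), and cross-fitting from Chernozhukov et al.\ (2018). The main new device is a product of local polynomial filters, each computed from its own units, which reduces the bias from mismeasured factors to nearly $N^{-s/2}$. It combines the use of repeated measurements in polynomial regression (Hausman et al., 1991) with the idea of iterated bias correction (Robins et al., 2008). The lower bounds use mixtures as in Robins et al.\ (2009) and moment matching as in Cai and Low (2011).

Section 2 gives the estimator and its asymptotic properties. Section 3 establishes optimality and treats other regressors. Section 4 concludes. All proofs are in Appendix A.

\section{Estimation procedure and asymptotic properties}

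\subsection{Modeling and estimator}

We let $N\to\infty$ with $\log T/\log N\to\tau\in(0,\infty)$. We condition on $\lambda_i$, $\omega_i$, $z_t$ and $f_t$, all of which may change with $N$. To simplify indices, suppose that the \emph{main sample} $t=1,\ldots,T$ is preceded by $2T_0$ further periods, where $T_0=\lceil T/\log T\rceil$. The first $T_0$ of them form a \emph{training block} and the others are discarded. Since $T_0/T\to0$, taking them out of the available sample affects no rate or asymptotic variance.

We write $|\cdot|$ for the Euclidean and operator norms, and $\|a\|=|a|/\sqrt N$ for arrays with $N$ rows. Let $\m(f)\in\R^N$ have entries $m_0(\lambda_i,f)$, and let $\dot\m(f)$ be its Jacobian. Put $p=\lceil s\rceil-1$. The norm of $C^s([0,1]^d)$ bounds the derivatives up to order $p$ and the $(s-p)$-H\"older constants of those of order $p$. Finally, $K$ is a fixed constant and
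\[
h_0=N^{-1/2}+T^{-1/d}.
\]

\begin{assumption}\label{A1}
The series $\{u_{it}\}_t$ are independent across $i$, with $Eu_{it}=0$ and $E\exp(u_{it}^2/K^2)\le2$. Their absolute regularity coefficients at lag $r$ are at most $Ke^{-r/K}$.
\end{assumption}

\begin{assumption}\label{A2}
\hfill
\begin{itemize}
\item[a)] $f_t\in[0,1]^d$ and $\|\omega\|=1$. The numbers $|\beta|$, $|\omega_i|$, $|z_t|$ and $\|m_0(\lambda_i,\cdot)\|_{C^s}$ are at most $K$, where $s>1$.
\item[b)] $\|\m(f)-\m(\tilde f)\|\ge|f-\tilde f|/K$ for all $f,\tilde f\in[0,1]^d$.
\item[c)] There is an interior point $f^*$ with $\min_{a\in\R}\|\m(f)-\m(f^*)-a\omega\|\ge|f-f^*|/K$ for all $f\in[0,1]^d$.
\end{itemize}
\end{assumption}

Part b) is the nonlinear form of the strong factor condition. Part c) says that at least one factor value, which need not be known, can be recognized from the contrasts orthogonal to $\omega$. For $\m(f)=\Lambda f$ it says that $\omega$ is bounded away from the span of the loadings, as required for low-rank regressors in the interactive model. It cannot simply be dropped. If one factor enters as the free time effect $\omega_if_{t1}$, then $(\beta,f_{t1})$ and $(\beta+\delta,f_{t1}-\delta z_t)$ generate the same data.

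\begin{assumption}\label{A3}
The cube $[0,1]^d$ can be partitioned into congruent cubes, called boxes, of side $\ell\le h_0\log^KN$ with the following properties. Each box $\QQ$ contains the factors of at least $T_0\ell^d/K$ training periods and of at most $KT\ell^d$ main periods. Moreover, with $\bar z_\QQ$ the mean of $z_t$ over these main periods,
\[
\sum_{1\le t\le T:\ f_t\in\QQ}(z_t-\bar z_\QQ)^2\ge T\ell^d/K .
\]
\end{assumption}

This is an overlap condition: the regressor must vary among periods with similar factors. It involves no model for $z_t$ and no stationarity. The boxes are not used by the estimator.

We take $s$ and $d$ as known. Fix an integer $L>1/\min(1,s-1)$ and an even integer $G\ge2+Lp(p+1)$, and set
\[
h=h_0^{L/(L+2)},\qquad k=\lceil\log N\rceil .
\]

\emph{Step 1: projection and splitting.} Regress each cross-section $y_t$ of the training block on $\omega$. Let $W$ be the $N\times k$ matrix with $W'W=NI_k$ whose first column is $\omega$ and whose other columns are the leading $k-1$ left singular vectors of the matrix of residuals. Denote its rows by $W_i'$. Assign the units independently and uniformly at random to groups $I_1,\ldots,I_G$, and compute for the main sample
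\[
Y_t^j=\frac GN\sum_{i\in I_j}W_iy_{it},\qquad \iota^j=\frac GN\sum_{i\in I_j}W_i\omega_i,\qquad \iota=(1,0,\ldots,0)'\in\R^k .
\]
Divide the groups into two halves of $G/2$ groups. The remaining steps produce one estimate for each group $j$. They use as a \emph{pilot} the average $Y^0_t$ of the vectors $Y_t^{j'}$ over the half that does not contain $j$.

\emph{Step 2: preliminary estimate.} Let $\widetilde\beta$ minimize
\[
D(b)=\max_t\ \min_{r:\ |z_r-z_t|\ge1/\log N}\big|Y_t^0-Y_r^0-(z_t-z_r)b\iota\big|
\]
over the multiples of $h_0$ in $[-\log N,\log N]$. Put $X_t=Y_t^0-z_t\widetilde\beta\iota$.

\emph{Step 3: cells.} Choose a maximal subset of the points $X_t$ with mutual distances at least $h$, and assign each period to the nearest of these centers. For a resulting cell $\CC$ with center $X_\CC$, let the $k\times d$ matrix $A_\CC$ contain the leading $d$ orthonormal eigenvectors of $\sum_{t\in\CC}(X_t-X_\CC)(X_t-X_\CC)'$. Put $w_\CC=(I_k-A_\CC A_\CC')\iota$. For $t\in\CC$ and any group $j'$ in the half of $j$, define
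\begin{gather*}
Z_t^{j'}(b)=Y_t^{j'}-z_tb\iota^{j'}-X_\CC,\qquad e_t^{j'}(b)=w_\CC'Z_t^{j'}(b),\\
x_t^{j'}(b)=A_\CC'Z_t^{j'}(b)/h,\qquad x_t^0=A_\CC'(X_t-X_\CC)/h .
\end{gather*}
The vectors $x_t$ are noisy local coordinates for $f_t$. The direction $w_\CC$ is the part of the exposure that a small movement of the factors cannot imitate.

\emph{Step 4: a product of filters.} For $x_1,\ldots,x_r\in\R^d$, let $q_r(x_1,\ldots,x_r)$ be the row vector of all products $x_{1,a_1}\cdots x_{m,a_m}$ with $0\le m\le r$ and $1\le a_1\le\cdots\le a_m\le d$. Thus $q_r(x,\ldots,x)$ lists the monomials of degree at most $r$. In each cell, let $Q_r^0$ have rows $q_r(x_t^0,\ldots,x_t^0)$ and put $B_r=(Q_r^{0\prime}Q_r^0)^{-1}Q_r^{0\prime}$.

For each stage $l=1,\ldots,pL$, set $r=r(l)=\lceil l/L\rceil$ and reserve $r$ groups $j_1,\ldots,j_r$ from the half of $j$. The reservations are the same in all cells, no group is reserved twice, and $j$ is never reserved. Our choice of $G$ makes this possible. Let $Q_l(b)$ have rows $q_r(x_t^{j_1}(b),\ldots,x_t^{j_r}(b))$, and define
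\begin{equation}\label{filter}
F_l(b)=I-Q_l(b)B_{r(l)},\qquad R_\CC^j(b)=F_{pL}(b)\cdots F_2(b)F_1(b).
\end{equation}
Each $F_l$ removes local polynomials only approximately. But at $b=\beta$ the stages are independent given the pilot, so their expectations multiply and the approximation errors shrink geometrically.

\emph{Step 5: estimation.} Let $z_\CC$ and $e_\CC^j(b)$ stack the entries of a cell, and put
\[
\Psi^j(b)=\frac1T\sum_\CC z_\CC'R_\CC^j(b)e_\CC^j(b),\qquad
\widehat H=\frac1T\sum_\CC|w_\CC|^2z_\CC'(I-Q_p^0B_p)z_\CC .
\]
Starting from $\widetilde\beta$, apply the update $b\mapsto b+\Psi^j(b)/\widehat H$ exactly $\lceil sL\rceil$ times and call the result $\widehat\beta^j$. Set it to zero if any step is undefined. Our estimator is
\[
\widehat\beta=\frac1G\sum_{j=1}^G\widehat\beta^j .
\]

\subsection{Asymptotic properties}

Define
\[
\kappa=\min\Big\{\frac{1+\tau}2,\ \frac{s\tau}d,\ \frac s2\Big\},\qquad
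s^*=(1+\tau)\max\Big\{1,\ \frac d{2\tau}\Big\}.
\]
Then $\kappa=(1+\tau)/2$ if and only if $s\ge s^*$.

\begin{theorem}\label{T1}
Uniformly over the models that satisfy Assumptions \ref{A1}--\ref{A3},
\[
\widehat\beta-\beta=O_p\big((NT)^{-1/2}+h_0^{sL/(L+2)}\big).
\]
In particular, for each $\varepsilon>0$ the error is $O_p(N^{-\kappa+\varepsilon})$ when $L$ is large enough. If $sL/(L+2)>s^*$, it is $O_p((NT)^{-1/2})$.
\end{theorem}

When $T\asymp N$, the threshold is $s^*=\max(2,d)$. With one factor and $s=3$, the rate $\sqrt{NT}$ is attained for $1/5<\tau<2$.

For the limit distribution, let $\psi_t\in\R^N$ be the residual from projecting $\omega$ on the columns of $\dot\m(f_t)$. Given a function $\zeta$, put $v_t=z_t-\zeta(f_t)$ and
\[
H_N=\frac1T\sum_{t=1}^Tv_t^2\|\psi_t\|^2,\quad
S_i=\frac1{\sqrt T}\sum_{t=1}^Tv_t\psi_{it}u_{it},\quad
\Sigma_N=\frac1N\sum_{i=1}^N\Var(S_i),\quad V_N=\frac{\Sigma_N}{H_N^2}.
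\]

\begin{assumption}\label{A4}
There is a fixed continuous function $\zeta$ on $[0,1]^d$ such that, for the boxes of Assumption \ref{A3}, $\max_\QQ|\sum_{1\le t\le T:\,f_t\in\QQ}v_t|=o(T\ell^d)$. Furthermore, $\Sigma_N\ge1/K$.
\end{assumption}

Suppose, for example, that $(z_t,f_t)$ is stationary and geometrically absolutely regular, $z_t$ is bounded, the density of $f_t$ is bounded above and away from zero, and $\Var(z_t|f_t)$ is bounded away from zero. Then Assumption \ref{A3} holds with probability tending to one. So does the first part of Assumption \ref{A4} if $\zeta(f)=E(z_t|f_t=f)$ is continuous (Lemma \ref{L5}).

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A4} hold, with $s>s^*$ and $L$ such that $sL/(L+2)>s^*$. Then $V_N$ is bounded above and away from zero, and
\[
\sqrt{NT}\,(\widehat\beta-\beta)/\sqrt{V_N}\overset d\to\mathcal N(0,1).
\]
With $\widehat\varsigma^{\,2}=(G-1)^{-1}\sum_j(\widehat\beta^j-\widehat\beta)^2$, the statistic $\sqrt G(\widehat\beta-\beta)/\widehat\varsigma$ converges in distribution to Student's $t$ with $G-1$ degrees of freedom.
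\end{theorem}

The second statement gives confidence intervals in the manner of Ibragimov and M\"uller (2010). They need no bias estimate and no long-run variance estimate.

\section{Optimality and Extensions}

\subsection{Minimax rate and efficiency bound}

The lower bounds already hold in the submodel
\begin{equation}\label{sub}
\omega_i=1,\qquad m_0(\lambda_i,f)=\lambda_i'f+g(f),\qquad \|g\|_{C^s}\le1,\qquad u_{it}\ \text{i.i.d.}\ \mathcal N(0,1),
\end{equation}
with known loadings. They would therefore not be weakened by assuming that $m_0$ is smooth in $\lambda$. Infima below are over all estimators $\check\beta$ based on all $T+2T_0$ periods.

\begin{theorem}\label{T3}
Let $K$ be sufficiently large.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, with the supremum taken over the models that satisfy Assumptions \ref{A1}--\ref{A3},
\[
\liminf_{N\to\infty}\ \inf_{\check\beta}\ \sup\ \Pr\big(|\check\beta-\beta|\ge N^{-\kappa-\varepsilon}\big)\ge1/2 .
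\]
\item[(ii)] If $s<s^*$, there is $\varepsilon>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\check\beta}\ \sup\ \Pr\big(\sqrt{NT}\,|\check\beta-\beta|\ge N^{\varepsilon}\big)\ge1/2 .
\]
Here the supremum is over the models (\ref{sub}) that satisfy Assumption \ref{A2} and in which $(z_t,f_t)$ is i.i.d., $f_t$ has a density with values in $[1/2,3/2]$, and $\Var(z_t|f_t)\ge2^{-d-2}$.
\end{itemize}
\end{theorem}

Theorems \ref{T1} and \ref{T3}(i) show that $\kappa$ is the minimax exponent. Part (ii) shows that the threshold $s^*$ does not come from contrived factor paths or from a lack of overlap at fine scales. The threshold binds on both sides. With too few periods the factors cannot be matched closely enough. With too many, the error in locating them exceeds the sampling error.

We turn to the constant. Consider a sequence of models satisfying Assumptions \ref{A1}--\ref{A4}. Call a second sequence a \emph{local perturbation} of it if it satisfies the same assumptions, possibly with a larger $K$, has the same $\omega$, $z_t$, $\zeta$ and error law, and has values of $\beta$, $f_t$ and $m_0(\lambda_i,f)$ that differ from the original ones by $O((NT)^{-1/2})$ uniformly.

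\begin{theorem}\label{T4}
Let Assumptions \ref{A1}--\ref{A4} hold with $u_{it}$ i.i.d.\ $\mathcal N(0,\sigma^2)$, so that $V_N=\sigma^2/H_N$. Suppose that an estimator $\check\beta$ and constants $\check V_N$ satisfy $\sqrt{NT}(\check\beta-\beta)/\check V_N^{1/2}\overset d\to\mathcal N(0,1)$ along the given sequence and along all its local perturbations. Then $\liminf\check V_N/V_N\ge1$. Under the conditions of Theorem \ref{T2}, $\widehat\beta$ has this property with $\check V_N=V_N$.
\end{theorem}

The information $H_N$ has a direct reading. Each period contributes the variation in the regressor that the factors do not explain, multiplied by the part of the exposure that the factors cannot imitate at that date.

\subsection{Other regressors}

A bounded time-invariant term in (\ref{model}) can be absorbed in $m_0$, which changes only the constant $K$. To estimate the slope of a time-invariant regressor, one exchanges the roles of units and periods. If Assumptions \ref{A1}--\ref{A3} hold for the transposed panel, which requires errors that are independent over time and smoothness in $\lambda_i\in[0,1]^{d_\lambda}$, the minimax error is $(NT)^{-1/2}+N^{-s/d_\lambda}+T^{-s/2}$ up to $N^{o(1)}$.

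Regressors that vary in both dimensions can be removed beforehand, for instance by the methods cited in the Introduction when their conditions hold.

\begin{corollary}\label{C1}
Add $x_{it}'\theta$ to the right side of (\ref{model}), where $x_{it}$ is bounded, has fixed dimension and is conditioned on. Let $\widetilde\theta$ be any estimator with $\widetilde\theta-\theta=O_p((NT)^{-1/2})$, rounded to a grid of mesh $(NT)^{-1/2}$. Under Assumptions \ref{A1}--\ref{A3}, the estimator computed from $y_{it}-x_{it}'\widetilde\theta$ has the rate in Theorem \ref{T1}.
\end{corollary}

\section{Conclusion}

Under the stated rank and overlap conditions, the slope of a common regressor can be estimated without knowing the factor structure and without observed controls. We have found the optimal exponent, the smoothness threshold for the rate $\sqrt{NT}$, and the efficient variance above that threshold. The result relies on the effect being proportional to a known exposure, and $\beta$ measures that effect with the latent factors held fixed.

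Some questions are left open. We do not determine the $N^{o(1)}$ factor or settle the case $s=s^*$. Under i.i.d.\ sampling of the factors we determine the threshold, but not the exact exponent when $s\tau/d$ is the smallest term in $\kappa$. Finally, the estimator takes $s$ and $d$ as given and may use many groups, and we have not studied its behavior in small samples.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. \emph{Ann. Math. Statist.} 35.
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77.
\item Beyhum, J. and M. Mugnier (2025). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.
\item Bonhomme, S., T. Lamadon and E. Manresa (2022). Discretizing unobserved heterogeneity. \emph{Econometrica} 90.
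\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\item Chen, K. and H. Freeman (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
\item Doukhan, P. (1994). \emph{Mixing: Properties and Examples}. Springer.
\item Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117.
\item Feng, Y. (2026). Causal inference in possibly nonlinear factor models. arXiv:2008.13651, revised version.
\item Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.
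\item Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. \emph{J. Econometrics} 237.
\item Hausman, J. A., W. K. Newey, H. Ichimura and J. L. Powell (1991). Identification and estimation of polynomial errors-in-variables models. \emph{J. Econometrics} 50.
\item Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28.
\item Moon, H. R. and M. Weidner (2017). Dynamic linear panel regression models with interactive fixed effects. \emph{Econometric Theory} 33.
\item Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} 3.
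\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56.
\item Rodriguez-Poo, J. M., A. Soberon and S. Sperlich (2025). Inference on panel data models with a generalized factor structure. arXiv:2506.10690.
\item Zeleneev, A. (2020). Identification and estimation of network models with nonparametric unobserved heterogeneity. Working paper.
\end{list}}

\section*{Appendix A: Proofs of Results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Positive constants $c$ and $C$ may change from line to line but do not depend on $N$. Bounds are uniform over cells, periods and groups, and $N$ is large. We argue along an arbitrary sequence of models with fixed $K$, which gives the uniformity in Theorem \ref{T1}. Put $\eta=h^{1/L}$. Then $\eta$ tends to zero as a power of $N$ and $h_0=\eta^2h$. By the choice of $L$,
\begin{equation}\label{scales}
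h_0\log^CN+h^{\min(s,2)}+(NT)^{-1/2}=o(\eta h).
\end{equation}

We use three standard facts on mixing (Doukhan, 1994, Chapter 1). First, Assumption \ref{A1} gives $|\Cov(u_{it},u_{ir})|\le Ce^{-c|t-r|}$. Second, it gives $E(\sum_{t=1}^Ta_tu_{it})^4\le CT^2\max_ta_t^4$. The third is Berbee's lemma: if two random elements have absolute regularity coefficient $b$, one can be replaced by a copy that is independent of the other and differs from the original with probability $b$. Applying it to each unit changes the data with probability at most $NKe^{-T_0/K}\to0$. We may therefore assume that the training errors are independent of the main errors.

Define
\[
\mu(f)=\frac{W'\m(f)}N,\qquad \mu^j(f)=\frac GN\sum_{i\in I_j}W_im_0(\lambda_i,f),\qquad U_t^j=\frac GN\sum_{i\in I_j}W_iu_{it}.
\]
Then $Y_t^j=\beta z_t\iota^j+\mu^j(f_t)+U_t^j$. Given $W$ and the groups, the series $U^j$ are centered and independent across $j$. Since $\sum_i(W_i'\phi)^2=N$ for unit vectors $\phi\in\R^k$, the Cauchy--Schwarz inequality gives, for all unit vectors $\phi,\tilde\phi$ and under the same conditioning,
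\begin{equation}\label{cov}
\|\phi'\mu\|_{C^s}+\|\phi'\mu^j\|_{C^s}\le C,\qquad |\Cov(\phi'U_t^j,\tilde\phi'U_r^j)|\le CN^{-1}e^{-c|t-r|}.
\end{equation}

\begin{lemma}\label{L1}
We have $\sup_f\|\dot\m(f)-W\dot\mu(f)\|=o_p(1)$. With probability tending to one, Assumption \ref{A2} b) and c) hold for $(\mu,\iota)$ in the Euclidean norm with constant $2K$, and
\begin{equation}\label{noise}
|\iota^j-\iota|+\sup_f|\mu^j(f)-\mu(f)|+\max_t|U_t^j|\le CN^{-1/2}\log N\quad\text{for all }j.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Let $\Xi$ be the matrix of residuals in Step 1 and put $M_W=I_N-WW'/N$. The norm of $M_W\Xi$ is the $k$-th singular value of $\Xi$. It is at most $k^{-1/2}$ times the Frobenius norm of $\Xi$, hence $O_p(\sqrt{NT_0/k})$.

Fix $f$ and $\varrho>0$. Let $\bar y$ be the mean of $y_t$ over the training periods with $|f_t-f|\le\varrho$. There are at least $cT_0\varrho^d$ of them, so $\|M_W\bar y\|=O_p((k\varrho^d)^{-1/2})=o_p(1)$. Up to a multiple of $\omega$, $\bar y$ is within $C\varrho+o_p(1)$ of $\m(f)$. Using a finite $\varrho$-net and letting $\varrho\to0$ gives $\sup_f\|M_W\m(f)\|=o_p(1)$.

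A difference quotient with step $\varrho$ approximates a partial derivative of $M_W\m$ within $C\varrho^{\min(1,s-1)}$. Hence $\sup_f\|M_W\dot\m(f)\|=o_p(1)$, which is the first claim. It follows that $\|M_W\{\m(f)-\m(\tilde f)\}\|\le o_p(1)|f-\tilde f|$, which gives the second.

Given $W$, each coordinate of $\iota^j-\iota$, $\mu^j(f)-\mu(f)$ and $U_t^j$ is a sum of independent centered terms and is sub-Gaussian with variance proxy $C/N$. A union bound over the $k$ coordinates, the periods and a $1/N$-net of the cube gives (\ref{noise}). \hfill$\square$\medskip

Fix a group $j$. Let $\GG$ be the $\sigma$-field generated by the training errors, the group labels and the errors of the pilot half. For a group $j'$ in the half of $j$, let $\mathcal E_{j'}=\{\max_t|U_t^{j'}|\le\eta h\}$. Its probability tends to one, and given $\GG$ it depends only on the errors of group $j'$.

For a cell $\CC$ with $n$ periods, let $f_\CC$ be the factor of its center. Put $\xi_t=(f_t-f_\CC)/h$, and write $|a|_n=|a|/\sqrt n$ for $a\in\R^n$. Let $\Pi_r$ be the orthogonal projector of $\R^n$ onto the polynomials of degree at most $r$ in $\xi_t$. Define
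\[
\tilde v_\CC=(I-\Pi_p)z_\CC,\qquad H=\frac1T\sum_\CC|w_\CC|^2|\tilde v_\CC|^2 .
\]
All these quantities are $\GG$-measurable.

\begin{lemma}\label{L2}
The following hold on a $\GG$-measurable event of probability tending to one.
\begin{itemize}
\item[(i)] $|\widetilde\beta-\beta|\le\eta h$ and $\max_t|X_t-\mu(f_t)|\le\eta h$.
\item[(ii)] In each cell, $n\asymp Th^d$ and $|\xi_t|\le C$. The matrix $A_\CC A_\CC'$ is within $C\eta$ of the projector onto the range of $\dot\mu(f_\CC)$, and $|B_r|\le Cn^{-1/2}$. Moreover, $c\le H\le C$ and $\widehat H=H+O(\eta)$.
\item[(iii)] Let $|b-\beta|\le\eta h$. Whenever $\mathcal E_{j'}$ holds for the groups $j'$ that enter the quantity concerned, we have $|x_t^{j'}(b)|\le C$ and
\[
|e_\CC^j(b)|_n\le C\eta h,\qquad |F_l(b)-(I-\Pi_{r(l)})|\le C\eta,\qquad |F_l(b)-F_l(\beta)|\le C|b-\beta|/h .
\]
The same bounds hold if the errors $U_t^{j'}$ are replaced by zero.
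\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} We work on the event of Lemma \ref{L1}, leaving out the bounds on $U_t^{j'}$ for groups outside the pilot.

(i) Let $\delta$ denote any quantity of the form $h_0\log^CN$. By (\ref{noise}), $|Y_t^0-\beta z_t\iota-\mu(f_t)|\le\delta$. By Assumption \ref{A3}, every period $t$ has a partner $r$ in its box with $|z_r-z_t|\ge1/K$. So $D(b)\le\delta$ at the grid point nearest to $\beta$, and hence $D(\widetilde\beta)\le\delta$. Take a period $t$ whose factor lies in the box of $f^*$. For some $r$ with $|z_t-z_r|\ge1/\log N$,
\[
|\mu(f^*)-\mu(f_r)-(z_t-z_r)(\widetilde\beta-\beta)\iota|\le\delta .
\]
Assumption \ref{A2} c) gives $|f_r-f^*|\le\delta$. The display then gives $|\widetilde\beta-\beta|\le\delta$, and (i) follows from (\ref{scales}).

(ii) A cell contains every period with $|X_t-X_\CC|<h/2$, and only periods with $|X_t-X_\CC|\le h$. Since $\mu$ is bi-Lipschitz, (i) gives
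\[
\{t:|f_t-f_\CC|\le ch\}\subset\CC\subset\{t:|f_t-f_\CC|\le Ch\}.
\]
As $\ell/h\to0$, the cell contains all periods of a cube of side at least $ch$ that is a union of boxes. Each box holds between $cT\ell^d$ and $KT\ell^d$ periods, so $n\asymp Th^d$.

A polynomial in $\xi$ of degree at most $p$ with bounded coefficients varies by $O(\ell/h)$ on a box. Comparing sums with integrals over that cube shows that the Gram matrix of the monomials in $\xi_t$, divided by $n$, has eigenvalues in $[c,C]$. In particular, $\Pi_pz_\CC$ is a polynomial with bounded coefficients and varies by $o(1)$ on each box. The variation of $z_t$ within boxes therefore gives $|\tilde v_\CC|_n\ge c$.

By Taylor's formula and (\ref{scales}),
\begin{equation}\label{lin}
X_t-X_\CC=h\dot\mu(f_\CC)\xi_t+O(\eta h).
\end{equation}
The singular values of $\dot\mu$ lie in $[c,C]$. After division by $nh^2$, the matrix in Step 3 is thus within $C\eta$ of a matrix with the same range as $\dot\mu(f_\CC)$ and with $d$ eigenvalues above $c$. The Davis--Kahan inequality gives the claim on $A_\CC$. Consequently $|w_\CC'\dot\mu(f_\CC)|\le C\eta$, and $\Gamma=A_\CC'\dot\mu(f_\CC)$ has singular values in $[c,C]$.

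Let $Q_r^*$ be the matrix of monomials of degree at most $r$ in $\Gamma\xi_t$. The projector onto its range is $\Pi_r$, and $Q_r^{*\prime}Q_r^*/n$ has eigenvalues in $[c,C]$. By (\ref{lin}), the entries of $Q_r^0-Q_r^*$ are $O(\eta)$. This gives $|B_r|\le Cn^{-1/2}$ and $|Q_r^0B_r-\Pi_r|\le C\eta$, hence $\widehat H=H+O(\eta)$.

Letting $f\to f^*$ in Assumption \ref{A2} c) gives, for every $a\in\R^d$,
\[
|\iota-\dot\mu(f^*)a|\ge\max\{|a|/(2K),\ 1-C|a|\}\ge c .
\]
By H\"older continuity of $\dot\mu$, we get $|w_\CC|\ge c$ for all cells centered in a fixed neighborhood of $f^*$. These cells hold a fixed fraction of the periods, so $H\ge c$. The upper bound on $H$ is immediate.

(iii) On $\mathcal E_{j'}$, and also when $U^{j'}$ is replaced by zero, $Z_t^{j'}(b)$ has the expansion (\ref{lin}). So $e_t^j(b)=O(\eta h)$ and $x_t^{j'}(b)=\Gamma\xi_t+O(\eta)$. The entries of $Q_l(b)-Q_{r(l)}^*$ are then $O(\eta)$, and those of $Q_l(b)-Q_l(\beta)$ are $O(|b-\beta|/h)$. Multiplying by $B_{r(l)}$ gives the claims. \hfill$\square$\medskip

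From now on we work on the event of Lemma \ref{L2}. The projectors $\Pi_r$ are nested. So, when the events $\mathcal E_{j'}$ hold for the reserved groups and $|b-\beta|\le\eta h$,
\begin{equation}\label{Rclose}
|R_\CC^j(b)-(I-\Pi_p)|\le C\eta,\qquad |R_\CC^j(b)-R_\CC^j(\beta)|\le C|b-\beta|/h .
\end{equation}
Write $Q_l=Q_l(\beta)$, $F_l=F_l(\beta)$ and $\bar Q_l=E(Q_l|\GG)$. Each entry of $Q_l$ is a product of factors from distinct groups. Therefore $\bar Q_l$ is obtained from $Q_l$ by replacing the errors by zero. Define $g_0\in\R^n$ to have entries $w_\CC'\{\mu^j(f_t)-X_\CC\}$, and let
\[
g_l=(I-\bar Q_lB_{r(l)})g_{l-1}.
\]
The next lemma is the reason for the construction (\ref{filter}).

\begin{lemma}\label{L3}
We have $|g_l|_n\le C\eta h$ for all $l$, and $|g_{pL}|_n\le Ch^s$.
\end{lemma}

\noindent\textbf{Proof.} The first bound follows from Lemma \ref{L2}(iii). Call a vector \emph{smooth} if it consists of the values at $f_t$, $t\in\CC$, of a function with $C^s$ norm at most $C$. By (\ref{cov}), $g_0$ is smooth. We show that, for $1\le r\le p$, if $g_{(r-1)L}$ is smooth with $|g_{(r-1)L}|_n\le Ch^r$, then $g_{rL}$ is smooth with $|g_{rL}|_n\le Ch^{\min(r+1,s)}$.

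Consider a stage $l$ with $r(l)=r$, and suppose that $g_{l-1}$ is smooth with $|g_{l-1}|_n\le Ch^r$. A column of $\bar Q_l$ consists of the values of a product of at most $r$ coordinates of the functions $A_\CC'\{\mu^{j'}(f)-X_\CC\}/h$. By (\ref{cov}), and because $C^s$ is an algebra, this product has $C^s$ norm at most $Ch^{-r}$. The coefficient vector satisfies $|B_rg_{l-1}|\le C|g_{l-1}|_n\le Ch^r$. Hence $g_l$ is again smooth. Furthermore, Lemma \ref{L2}(iii) and Taylor's formula of degree $r$ give
\[
|g_l|_n\le|(I-\Pi_r)g_{l-1}|_n+C\eta|g_{l-1}|_n\le Ch^{\min(r+1,s)}+C\eta|g_{l-1}|_n .
\]
In particular $|g_l|_n\le Ch^r$, so the argument applies at each of the $L$ stages of degree $r$. Since $\eta^L=h$,
\[
|g_{rL}|_n\le Ch^{\min(r+1,s)}+C\eta^Lh^r\le Ch^{\min(r+1,s)}.
\]
The number of stages is fixed, so the constants stay bounded. Induction on $r$ completes the proof, because $p<s\le p+1$. \hfill$\square$\medskip

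Write $w_t=w_\CC$ for $t\in\CC$, and let $\tilde v_t$ be the corresponding entry of $\tilde v_\CC$.

\begin{lemma}\label{L4}
$\displaystyle\Psi^j(\beta)=\frac1T\sum_{t=1}^T\tilde v_tw_t'U_t^j+O_p\big(h^s+\eta(NT)^{-1/2}\big)$.
\end{lemma}

\noindent\textbf{Proof.} In each cell $e_\CC^j(\beta)=g_0+\nu_\CC$, where $\nu_t=w_t'U_t^j$. Since $F_lg_{l-1}=g_l-(Q_l-\bar Q_l)B_{r(l)}g_{l-1}$, telescoping gives
\begin{equation}\label{tele}
z_\CC'R_\CC^j(\beta)e_\CC^j(\beta)=z_\CC'g_{pL}-\sum_{l=1}^{pL}a_{l,\CC}'(Q_l-\bar Q_l)B_{r(l)}g_{l-1}+z_\CC'R_\CC^j(\beta)\nu_\CC ,
\end{equation}
where $a_{l,\CC}=F_{l+1}'\cdots F_{pL}'z_\CC$. We sum over cells and divide by $T$. By Lemma \ref{L3}, the first term contributes $O(h^s)$.

For the $l$-th term of the sum, condition on $\GG$ and on the groups reserved for later stages. We may assume that $\mathcal E_{j'}$ holds for those groups. Then the vectors $a_{l,\CC}$ are fixed and $\sum_\CC|a_{l,\CC}|^2\le CT$. The groups of stage $l$ are independent of this conditioning, and $|B_{r(l)}g_{l-1}|\le C\eta h$. Expanding the products in $Q_l$, entry $t$ of $(Q_l-\bar Q_l)B_{r(l)}g_{l-1}$ is a sum of a bounded number of terms
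\[
\gamma_t\prod_{j'\in\mathcal J}\frac{\phi_{j't}'U_t^{j'}}h .
\]
Here $\mathcal J$ is a nonempty set of groups of stage $l$. The unit vectors $\phi_{j't}$ and the numbers $\gamma_t=O(\eta h)$ are $\GG$-measurable. These terms are centered. By (\ref{cov}) and independence across groups, the covariance of such a term between periods $t$ and $r$ is at most
\[
C(\eta h)^2(Nh^2)^{-|\mathcal J|}e^{-c|t-r|}\le C\eta^2N^{-1}e^{-c|t-r|}
\]
in absolute value, because $Nh^2\ge1$. The contribution of the $l$-th term thus has conditional second moment $O(\eta^2/(NT))$.

For the last term of (\ref{tele}), condition on $\GG$ and on all reserved groups, which are independent of group $j$. By (\ref{Rclose}), $\sum_\CC|R_\CC^j(\beta)'z_\CC-\tilde v_\CC|^2\le C\eta^2T$ on the events $\mathcal E_{j'}$. By (\ref{cov}), replacing $R_\CC^j(\beta)'z_\CC$ by $\tilde v_\CC$ changes the contribution by $O_p(\eta(NT)^{-1/2})$. \hfill$\square$\medskip

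\noindent\textbf{Proof of Theorem \ref{T1}.} Let $|b-\beta|\le\eta h$. We have $e_\CC^j(b)-e_\CC^j(\beta)=-(b-\beta)(w_\CC'\iota^j)z_\CC$ and $w_\CC'\iota^j=|w_\CC|^2+O(\eta)$. On the events $\mathcal E_{j'}$, Lemma \ref{L2} and (\ref{Rclose}) give
\begin{align}
\Psi^j(b)-\Psi^j(\beta)&=-\frac{b-\beta}T\sum_\CC(w_\CC'\iota^j)z_\CC'R_\CC^j(b)z_\CC+\frac1T\sum_\CC z_\CC'\{R_\CC^j(b)-R_\CC^j(\beta)\}e_\CC^j(\beta)\nonumber\\
&=-\widehat H(b-\beta)+O(\eta|b-\beta|).\label{newton}
\end{align}
The iterates of Step 5 therefore satisfy
\[
b_{m+1}-\beta=\Psi^j(\beta)/\widehat H+O(\eta|b_m-\beta|)
\]
as long as $|b_m-\beta|\le\eta h$. By (\ref{cov}), the leading term in Lemma \ref{L4} is $O_p((NT)^{-1/2})$. So $\Psi^j(\beta)=o_p(\eta h)$ by (\ref{scales}), and with probability tending to one the iterates never leave that interval. Since $\eta^{\lceil sL\rceil}\le h^s$, we obtain
\begin{equation}\label{expansion}
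\widehat\beta^j-\beta=\frac1{HT}\sum_{t=1}^T\tilde v_tw_t'U_t^j+O_p\big(h^s+\eta(NT)^{-1/2}\big).
\end{equation}
Averaging over $j$ proves the rate. The remaining claims follow from $h_0=N^{-\min(1/2,\tau/d)+o(1)}$ and $s^*\min(1/2,\tau/d)=(1+\tau)/2$. \hfill$\square$\medskip

\noindent\textbf{Proof of Theorem \ref{T2}.} The remainder in (\ref{expansion}) is now $o_p((NT)^{-1/2})$. We first show that
\begin{equation}\label{vclose}
\frac1T\sum_{t=1}^T(\tilde v_t-v_t)^2=o_p(1).
\end{equation}
In a cell, $\tilde v_\CC-v_\CC=(I-\Pi_p)\zeta_\CC-\Pi_pv_\CC$, where $\zeta_\CC$ has entries $\zeta(f_t)$. The first part is $o(1)$ in the norm $|\cdot|_n$ by uniform continuity. For the second, the Gram bound in the proof of Lemma \ref{L2} shows that it suffices to prove $\sum_{t\in\CC}v_tq(\xi_t)=o(n)$ for each monomial $q$. Boxes whose periods all belong to $\CC$ contribute $o(n)$, by Assumption \ref{A4} and $\ell/h\to0$.

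Suppose instead that $t\in\CC$ shares its box with a period $r$ of another cell $\tilde\CC$. Then $|X_t-X_r|\le C\eta h$. Each of the two points is assigned to its nearest center, so
\[
|X_t-X_{\tilde\CC}|^2-|X_t-X_\CC|^2=O(\eta h^2).
\]
Put $\tilde\xi=(f_{\tilde\CC}-f_\CC)/h$, which satisfies $c\le|\tilde\xi|\le C$. The expansion (\ref{lin}) also holds for $X_{\tilde\CC}$, and it gives
\[
|\dot\mu(f_\CC)\tilde\xi|^2-2\xi_t'\dot\mu(f_\CC)'\dot\mu(f_\CC)\tilde\xi=O(\eta).
\]
Thus $f_t$ lies in a slab of width $O(\eta h)$ that is determined by $\tilde\CC$. The factors of the centers are $ch$-separated, so only boundedly many cells $\tilde\CC$ can occur. Since $\ell\le\eta h$, Assumption \ref{A3} shows that these slabs contain $O(\eta n)$ periods of $\CC$. This proves (\ref{vclose}).

By Lemmas \ref{L1} and \ref{L2}(ii), and because $W\iota=\omega$, we also have $\max_t\|Ww_t-\psi_t\|=o_p(1)$. Together with (\ref{vclose}), this gives
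\[
\frac1T\sum_{t=1}^T\|\tilde v_tWw_t-v_t\psi_t\|^2=o_p(1),\qquad H=H_N+o_p(1).
\]
In particular $c\le H_N\le C$. The differences $\tilde v_tWw_t-v_t\psi_t$ are $\GG$-measurable, and the covariance matrix of each series $\{u_{it}\}_t$ has bounded norm. A conditional variance bound in (\ref{expansion}) therefore yields
\[
\sqrt{NT}(\widehat\beta^j-\beta)=\frac G{H_N\sqrt N}\sum_{i=1}^N1\{i\in I_j\}S_i+o_p(1).
\]
The weights in $S_i$ are nonrandom, so this representation holds jointly for the groups of both halves.

We have $\psi_t=\omega-\dot\m(f_t)a_t$ with $|a_t|\le K$, by Assumption \ref{A2} b). So $|\psi_{it}|\le C$, $ES_i^4\le C$ and $\Sigma_N\le C$. The vectors $(1\{i\in I_j\}S_i)_{j\le G}$ are independent across $i$ and centered, and their covariance matrix is $\Var(S_i)/G$ times the identity. By Lyapunov's theorem, the $G$ variables $\sqrt{NT}(\widehat\beta^j-\beta)/\sqrt{GV_N}$ converge jointly to independent standard normals. Both limits follow by continuous mapping. \hfill$\square$

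\begin{lemma}\label{L5}
Suppose that $(z_t,f_t)$ is stationary and geometrically absolutely regular, that $z_t$ is bounded, that the density of $f_t$ lies in $[c,C]$, and that $\Var(z_t|f_t)\ge c$. Take $\ell\asymp T^{-1/d}\log^6N$ with $1/\ell$ an integer. Then, for large $K$, Assumption \ref{A3} holds with probability tending to one. Moreover, $\max_\QQ|\sum_{1\le t\le T:\,f_t\in\QQ}\{z_t-E(z_t|f_t)\}|=o_p(T\ell^d)$.
\end{lemma}

\noindent\textbf{Proof.} Split the periods into residue classes modulo $\lceil\log^2N\rceil$. By Berbee's lemma we may treat each class as i.i.d., at a total cost in probability that tends to zero. For each class, and for both the training block and the main sample, the expected number of periods in a box is at least $c\log^3N$. Chernoff's bound gives the required counts simultaneously for all boxes and classes.

Now condition on the factors of a class, and arrange the periods in a box into disjoint pairs. The sum of squared deviations from any constant is at least $\frac12\sum_{\rm pairs}(z_t-z_r)^2$. The summands are independent and bounded, with means at least $2c$. Hoeffding's inequality and a union bound give the lower bound in Assumption \ref{A3}. Applied to $z_t-E(z_t|f_t)$, they give the last claim. \hfill$\square$\medskip

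\noindent\textbf{Proof of Theorem \ref{T3}.} We use (\ref{sub}) with $\lambda_{ia}=\sqrt2\cos(2\pi ia/N)$, $a=1,\ldots,d$. The loading matrix satisfies $\Lambda'\Lambda=NI_d$ and is orthogonal to the constant vector, so Assumption \ref{A2} b) and c) hold. Given the parameters, $z_t$ together with
\[
\Lambda'y_t/N\sim\mathcal N(f_t,I_d/N),\qquad \bar y_t\sim\mathcal N(\Delta_t,1/N),\qquad \Delta_t=\beta z_t+g(f_t),
\]
is sufficient, and the two Gaussian statistics are independent.

We construct pairs of priors, labeled $+$ and $-$, under which $\beta=\pm\delta$ and the total variation distance between the two laws of the data tends to zero. Any estimator then errs by at least $\delta$ with probability at least $1/2-o(1)$ under one of the priors. For part (i) it suffices that both priors satisfy Assumptions \ref{A1}--\ref{A3} with probability tending to one.

\emph{The term $(NT)^{-1/2}$.} Take $g=0$ and any admissible design. The distance is $O(\delta\sqrt{NT})$, which tends to zero for $\delta=N^{-(1+\tau)/2-\varepsilon}$.

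\emph{The term $T^{-s/d}$.} Let $\{\phi_a\}$ be a smooth nonnegative partition of unity on the cube. We choose it so that each $\phi_a$ is supported in a cube of side $2/M$, at most $2^d$ of them are nonzero at any point, and $\|\phi_a\|_{C^s}\le CM^s$. Let $\alpha_a$ and $\gamma_{at}$ be independent random signs, independent of the factors. Under the prior $\pm$, set
\[
z_t=\frac12\sum_a\phi_a(f_t)(\gamma_{at}-\alpha_a),\qquad \beta=\pm\delta,\qquad g=\pm\delta\sum_a\alpha_a\phi_a .
\]
Then $\|g\|_{C^s}\le1$ if $\delta\le cM^{-s}$, and
\[
\Delta_t=\pm\frac\delta2\sum_a\phi_a(f_t)(\gamma_{at}+\alpha_a).
\]
Given $\alpha$ and the factors, the $z_t$ are independent with variances $\frac14\sum_a\phi_a(f_t)^2\ge2^{-d-2}$.

Call a period $t$ isolated if no $\phi_a$ is nonzero both at $f_t$ and at the factor of another period. For every isolated $t$ and every $a$ with $\phi_a(f_t)\ne0$, replace $(\alpha_a,\gamma_{at})$ by $(-\gamma_{at},-\alpha_a)$. This preserves the law of the signs and the value of every $z_t$. It reverses $\Delta_t$ at isolated periods and leaves the other $\Delta_t$ unchanged. We thus obtain a coupling of the two priors under which all $z_t$ and $f_t$ agree, $\Delta_t$ agrees at isolated periods, and $\Delta_t$ differs by at most $2\delta$ elsewhere. If $n_*$ periods are not isolated, the total variation distance is at most
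\begin{equation}\label{tv}
\delta\,E\sqrt{Nn_*}.
\end{equation}

For part (i), take the boxes of Lemma \ref{L5}. Distribute the training, discarded and main periods as evenly as possible among them. Within each box, place the factors at distinct midpoints of a regular subdivision of side at least $cT^{-1/d}$. With $M\asymp T^{1/d}$ large enough, every period is isolated and (\ref{tv}) is zero. The pairing argument of Lemma \ref{L5} verifies Assumption \ref{A3}. We may take $\delta\asymp T^{-s/d}$.

For part (ii), suppose that $s\tau/d<(1+\tau)/2$. Let the $f_t$ be i.i.d.\ uniform, so that $(z_t,f_t)$ is i.i.d.\ given $\alpha$. Choose $M^d\asymp T^{1+\varepsilon}$ and $\delta=(NT)^{-1/2}T^{\varepsilon/4}$. For small $\varepsilon$ we have $\delta\le cM^{-s}$. Since $En_*\le CT^2M^{-d}$, the bound (\ref{tv}) is $O(T^{-\varepsilon/4})$.

\emph{The term $N^{-s/2}$.} Fix $\varepsilon>0$ and an integer $q>\tau/\varepsilon$. For $\varphi\in[0,1)$ and an integer $J$, consider the points $\chi_a=(a+\varphi)/J$, $a=0,\ldots,J-1$. We seek weights $\{1+\rho_\varphi(\chi_a)\}/J$, with $\rho_\varphi$ a polynomial of degree at most $q$, that reproduce the moments of orders $0,\ldots,q$ of the uniform law on $[0,1]$. This is a linear system for the coefficients of $\rho_\varphi$. As $J\to\infty$, uniformly in $\varphi$, its matrix tends to the nonsingular Hilbert matrix and its right side tends to zero. We can therefore fix $J$ so that a solution exists with $|\rho_\varphi|\le1/2$ on $[0,1]$ for all $\varphi$.

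Choose $\varrho\asymp N^{-1/2-\varepsilon}$ such that $1/(J\varrho)$ is an integer. Independently for each period, draw independent phases $\varphi_t^+$ and $\varphi_t^-$ uniform on $[0,1)$, an integer $k_t$ uniform on $\{0,\ldots,1/(J\varrho)-1\}$, and $f_{t2},\ldots,f_{td}$ uniform on $[0,1]$. Under the prior $\pm$, draw $\chi$ from the weights that belong to $\varphi_t^\pm$, and set
\begin{gather*}
f_{t1}=J\varrho(k_t+\chi),\qquad z_t=\tfrac12\{\cos(2\pi\varphi_t^-)-\cos(2\pi\varphi_t^+)\},\\
\beta=\pm\delta,\qquad g(f)=\delta\cos(2\pi f_1/\varrho),\qquad \delta=c\varrho^s .
\end{gather*}
For small $c$ we have $\|g\|_{C^s}\le1$. The pairs $(z_t,f_t)$ are i.i.d., and the density of $f_t$ lies in $[1/2,3/2]$. One of the two phases is independent of $f_t$ and the other is determined by it, so $\Var(z_t|f_t)=1/8$. Lemma \ref{L5} verifies Assumption \ref{A3}.

Under the prior $\pm$ we have $g(f_t)=\delta\cos(2\pi\varphi_t^\pm)$. Hence, under both priors,
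\[
\Delta_t=\tfrac\delta2\{\cos(2\pi\varphi_t^+)+\cos(2\pi\varphi_t^-)\}.
\]
Given the phases, $k_t$ and $f_{t2},\ldots,f_{td}$, the two laws of the data of period $t$ thus differ only in the first coordinate of $\Lambda'y_t/N$. That coordinate is a Gaussian location mixture with variance $1/N$. The two mixing laws live on the same interval of length $J\varrho$ and share their first $q$ moments. Expanding the Gaussian density to order $q$ in its location, with the remainder measured in $L^1$, bounds the distance by $C(\varrho\sqrt N)^{q+1}$. Summing over periods gives $O(TN^{-\varepsilon(q+1)})\to0$, while $\delta\asymp N^{-s/2-s\varepsilon}$.

The three constructions prove (i). If $s<s^*$, then $s\tau/d<(1+\tau)/2$ or $s/2<(1+\tau)/2$. The i.i.d.\ version of the second construction, or the third construction with small $\varepsilon$, then proves (ii). \hfill$\square$\medskip

\noindent\textbf{Proof of Theorem \ref{T4}.} We follow the testing argument of Bahadur (1964). Let $\delta=(NT)^{-1/2}$. Choose smooth functions $\zeta_N$ that converge uniformly to $\zeta$ and satisfy $\|\zeta_N\|_{C^s}\le\log N$. Write $\omega-\psi_t=\dot\m(f_t)a_t$ with $|a_t|\le K$. Replace
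\[
\beta\ \text{by}\ \beta+\delta,\qquad \m\ \text{by}\ \m-\delta\zeta_N\omega,\qquad f_t\ \text{by}\ f_t-\delta v_ta_t .
\]
The last change is made only for main periods whose factors are at distance at least $1/\log N$ from the boundary of the cube. The new $\m$ has the required form, because $\omega_i$ can be included in $\lambda_i$.

This is a local perturbation. The change in $\m$ tends to zero in $C^s$, so Assumption \ref{A2} is preserved. For Assumptions \ref{A3} and \ref{A4}, take new boxes of side of order $h_0\log^{K+1}N$. The periods in a new box are those of a union of old boxes, apart from a boundary layer that holds a vanishing fraction of them.

For the periods whose factors are moved, the mean of $y_t$ changes by
\[
\delta\{z_t\omega-\zeta(f_t)\omega-v_t(\omega-\psi_t)\}+o(\delta)=\delta v_t\psi_t+o(\delta),
\]
uniformly in $t$ and in the norm $\|\cdot\|$. The other periods number $o(T)$, and their means change by $O(\delta)$. The two Gaussian laws are therefore at standardized distance $\sqrt{H_N}/\sigma+o(1)=V_N^{-1/2}+o(1)$.

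Consider the test that rejects the original model when $\check\beta>\beta$. Its size tends to $1/2$, and its power is $\Phi(\check V_N^{-1/2})+o(1)$, where $\Phi$ is the standard normal distribution function. By the Neyman--Pearson lemma, the power is at most $\Phi(V_N^{-1/2})+o(1)$. Since $V_N$ is bounded above and away from zero, $\liminf\check V_N/V_N\ge1$.

Finally, along any local perturbation $\dot\m$ changes by $o(1)$ uniformly, by the difference quotient argument of Lemma \ref{L1}. So $H_N$ changes by $o(1)$, and Theorem \ref{T2} gives the last claim. \hfill$\square$\medskip

\noindent\textbf{Proof of Corollary \ref{C1}.} With probability arbitrarily close to one, $\widetilde\theta$ takes one of a bounded number of nonrandom values within $C(NT)^{-1/2}$ of $\theta$. It thus suffices to treat a nonrandom perturbation of the outcomes with entries of order $(NT)^{-1/2}$. Such a perturbation changes the training averages in Lemma \ref{L1} by $o(1)$ and, for given $W$, each $Y_t^j$ by $O((NT)^{-1/2})$. The pilot quantities remain $\GG$-measurable and satisfy Lemma \ref{L2}. Given them, $|e_\CC^j(b)|_n$ changes by $O((NT)^{-1/2})$ and $R_\CC^j(b)$ by $O((NT)^{-1/2}/h)$. Hence $\Psi^j(b)$ changes by $O((NT)^{-1/2})$, uniformly over $|b-\beta|\le\eta h$. This adds a term of the same order to (\ref{newton}) and (\ref{expansion}), which leaves the rate unchanged. \hfill$\square$

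\end{document}
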